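\documentclass{article}
\usepackage{amsthm,amssymb,amsmath,booktabs}
\usepackage[margin=1.4in]{geometry}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vertices}{vert}
\def\aa{{\mathbf a}}\def\bb{{\mathbf b}}\def\cc{{\mathbf c}}
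\def\ee{{\mathbf e}}\def\pp{{\mathbf p}}\def\qq{{\mathbf q}}
\def\uu{{\mathbf u}}\def\vv{{\mathbf v}}\def\xx{{\mathbf x}}
\def\yy{{\mathbf y}}\def\0{{\mathbf 0}}
\def\transp{^{\mathsf T}}
\def\ein{^{\mathrm{in}}}\def\eout{^{\mathrm{out}}}

\title{Approximation Thresholds for the\\ Euclidean Facial Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assuming $\mathrm P\ne\mathrm{NP}$, we determine how well the Euclidean facial distance can be approximated in polynomial time on three classes of polytopes, up to an arbitrarily small loss in the exponent. The best factor is $d$ for $d$-dimensional polytopes given by both their vertices and their facets. It is $n^{1/2}$ for simplex-like polytopes $\{\xx\in\R^n \mid A\xx=\bb,\ \xx\ge\0\}$, and $n^{1/3}$ when in addition $A$ is totally unimodular. Here $n$ counts all coordinates, including redundant ones. Each factor is attained by a variant of the facet rule of Pe\~na and Wirth. Unless $\mathrm{NP}=\mathrm{coNP}$, no calculus whose derivations are short and efficiently checkable gives lower bounds with a better exponent.
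\end{abstract}

\section{Introduction}

The {\em facial distance} $\Phi(\cC)$ of a polytope $\cC$ measures how close a face can come to the convex hull of the remaining vertices. It equals the {\em pyramidal width}, and it enters the linear convergence guarantees for Frank-Wolfe methods~\cite{LJ,PR}. For instance, when $f$ is $L$-smooth and $\mu$-strongly convex, the away-step variant reduces the optimality gap of $\min_{\xx\in\cC}f(\xx)$ by a factor $\epsilon$ within
\[
\mathcal O\left(\frac L\mu\cdot\frac{\diam(\cC)^2}{\Phi(\cC)^2}\cdot\log\frac1\epsilon\right)
\]
iterations. To use this guarantee one needs a lower bound on $\Phi(\cC)$.

Pe\~na and Wirth~\cite{PW} proposed a calculus for deriving such bounds. Their rule for facet-exposing directions shows that every {\em simplex-like} polytope $\cC\subseteq\R^n$, that is, every 0/1 polytope of the form $\{\xx\mid A\xx=\bb,\ \xx\ge\0\}$, satisfies
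\begin{equation}\label{eq.PW}
\Phi(\cC)\ge\frac1{\sqrt n}\qquad\text{and}\qquad\frac{\Phi(\cC)}{\diam(\cC)}\ge\frac1n
\end{equation}
in the Euclidean norm. Deza, Mart\'inez-Rubio, Pe\~na, and Wirth~\cite{DMPW} then computed the facial distance of the Birkhoff polytope and proved a conjecture from~\cite{PW}. Their Theorem~1.1 implies that every $d$-dimensional polytope satisfies
\begin{equation}\label{eq.DMPW}
\frac{\Phi(\cC)}{\diam(\cC)}\le\sqrt{\frac2d}.
\end{equation}
One might hope that further rules would locate a given polytope between~\eqref{eq.PW} and~\eqref{eq.DMPW}. This paper determines how much such rules can achieve. Say that a number $\phi$ approximates $\Phi(\cC)$ {\em within a factor $\rho$} if $\Phi(\cC)/\rho\le\phi\le\Phi(\cC)$.

\begin{theorem}\label{thm.main}
Fix $\epsilon>0$ and consider the Euclidean facial distance on the following classes of rational polytopes.
\begin{center}\upshape
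\begin{tabular}{lll}
\toprule
Input & Attainable & Hard\\
\midrule
vertices and facets of a $d$-dimensional polytope & $d$ & $d^{1-\epsilon}$\\
$(A,\bb)$ defining a simplex-like polytope in $\R^n$ & $(2n)^{1/2}$ & $n^{1/2-\epsilon}$\\
the same, with $A$ totally unimodular & $(11n)^{1/3}$ & $n^{1/3-\epsilon}$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows some of the inequalities $x_i\ge0$ may be redundant. For each class the following hold.
\begin{itemize}
\item[(a)] A polynomial-time algorithm approximates $\Phi(\cC)$ within the attainable factor.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\Phi(\cC)$ within the hard factor.
\item[(c)] Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size certificates, checkable in polynomial time, certifies for every polytope in the class a lower bound that approximates $\Phi(\cC)$ within the hard factor.
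\end{itemize}
\end{theorem}

The second row comes from a sharper statement, Theorem~\ref{thm.simplexlike}. It is NP-hard to distinguish simplex-like polytopes that nearly attain the lower bounds~\eqref{eq.PW} from those that nearly attain the upper bound~\eqref{eq.DMPW}. This holds even when there are only $\mathcal O(d)$ vertices and all of them are listed. The exponent $1/3$ in the third row relies on a new rule that bounds $\Phi(\cC)$ from above in terms of a flag of faces.

The closest earlier hardness results that we know concern related quantities. Gritzmann and Klee~\cite{GK} showed that computing the width of a simplex is NP-hard. The width and the facial distance of a simplex agree, so the exact computation of $\Phi$ is NP-hard. Building on work of Khachiyan~\cite{Kh}, Tun\c cel~\cite{Tu} showed that the condition measure $\bar\chi$ of a matrix is hard to approximate, and this measure is closely related to the Hoffman constant~\cite{PVZ}. Those inapproximability results exploit nearly singular submatrices. In our setting the difficulty is combinatorial. We are not aware of a previous inapproximability result for the facial distance on any of the three classes.

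Section~\ref{sec.prelim} sets up notation and two tools for bounding $\Phi$. Section~\ref{sec.flags} proves the attainable factors. Sections~\ref{sec.TU}, \ref{sec.simplexlike}, and~\ref{sec.linear} give the three reductions and complete the proof of Theorem~\ref{thm.main}. Section~\ref{sec.examples} contains examples, and Section~\ref{sec.open} two open questions.

\section{Preliminaries}\label{sec.prelim}

All norms and distances are Euclidean, and $[k]:=\{1,\dots,k\}$. A face $F$ of a polytope $\cC$ is {\em proper} if $\emptyset\ne F\ne\cC$. As in~\cite{PW} we write $\cC[F]:=\conv(\vertices(\cC)\setminus F)$.

\begin{definition}[facial distance]
The {\em facial distance} of a polytope $\cC$ of positive dimension is
\[
\Phi(\cC):=\min\{\dist(F,\cC[F])\mid F\text{ a proper face of }\cC\}.
\]
Its {\em vertex-facet distance} $\delta(\cC)$ is the least distance from the affine hull of a facet to a vertex outside that facet~\cite{BS}.
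\end{definition}

\begin{definition}[simplex-like polytope~\cite{GM}]
A polytope $\cC=\{\xx\in\R^n\mid A\xx=\bb,\ \xx\ge\0\}$ is {\em simplex-like} if $\vertices(\cC)\subseteq\{0,1\}^n$. We call a simplex-like polytope {\em totally unimodular} if $A$ is totally unimodular.
\end{definition}

Let $\lin(\cC)$ be the linear span of $\cC-\cC$. An affine function $\ell$ on $\aff(\cC)$ has a gradient $\nabla\ell\in\lin(\cC)$. If $\ell(\xx)=\ip\aa\xx+c$ on $\cC$, then $\|\nabla\ell\|\le\|\aa\|$.

\begin{definition}[isolating and shallow functions]
An affine function $\ell$ {\em isolates} a proper face $F$ if it vanishes on $F$ and is at least $1$ at every other vertex. It is {\em shallow} on $\cC$ if $\ell\ge0$ on $\cC$ and the smallest face containing $\{\vv\in\vertices(\cC)\mid\ell(\vv)\le1\}$ is $\cC$ itself.
\end{definition}

Both properties are preserved by affine isomorphisms. Part (b) of the next lemma is a form of the relation between pyramidal width and facial distance in~\cite{PR}.

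\begin{lemma}\label{lem.tools}
Let $\cC$ be a polytope of positive dimension.
\begin{itemize}
\item[(a)] If $\ell$ isolates $F$, then $\dist(F,\cC[F])\ge1/\|\nabla\ell\|$.
\item[(b)] If $\ell$ is shallow on $\cC$, then $\|\nabla\ell\|\le1/\Phi(\cC)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $\ell\ge1$ on $\cC[F]$. For (b), assume $\nabla\ell\ne\0$ and let $S$ be the convex hull of the vertices with $\ell\le1$. Their average is in the relative interior of $\cC$. Hence $S-\cC$ is a neighborhood of $\0$ in $\lin(\cC)$. Let $\pp-\qq$, with $\pp\in S$ and $\qq\in\cC$, be the point at which the ray through $\nabla\ell$ leaves $S-\cC$. Some nonzero $\aa\in\lin(\cC)$ attains its maximum over $S-\cC$ at this point, and the maximum is positive.

It follows that $\qq$ belongs to the proper face $F$ on which $\ip\aa\cdot$ is smallest. Also $\pp$ maximizes $\ip\aa\cdot$ over $S$, so it is a convex combination of vertices $\vv$ with $\ip\aa\vv=\ip\aa\pp>\ip\aa\qq$. Thus $\pp\in\cC[F]$ and
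\[
\Phi(\cC)\|\nabla\ell\|\le\|\pp-\qq\|\,\|\nabla\ell\|=\ell(\pp)-\ell(\qq)\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.shallow}
Let $\cC\subseteq\R^n$ be simplex-like and $I\subseteq[n]$. Suppose that
\begin{itemize}
\item[(i)] some $\xx\in\cC$ has $\{j\mid x_j=0\}=I$, and
\item[(ii)] for each $i\in I$, some $\xx\in\cC$ has $x_i>0$ and $x_j=0$ for all $j\in I\setminus\{i\}$.
\end{itemize}
Then $\ell(\xx)=\sum_{i\in I}x_i$ is shallow on $\cC$.
\end{lemma}
\begin{proof}
Write these points as convex combinations of vertices. For each $j\in[n]$ we find a vertex $\vv$ with $v_j=1$ and $\ell(\vv)\le1$. Every proper face lies in a hyperplane $x_j=0$, so none contains all of these vertices.
\end{proof}

We use the following standard facts~\cite{Sch}. A subspace is the kernel of a totally unimodular matrix if and only if it has a basis forming the columns of a totally unimodular matrix. One passes between the two descriptions by pivoting. The dimension and the facets of $\{\xx\mid A\xx=\bb,\ \xx\ge\0\}$ can be found in polynomial time by linear programming. Distances are represented by their squares.

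We say that it is {\em NP-hard to distinguish} a first property from a second if a polynomial-time map sends satisfiable formulas to instances with the first property and unsatisfiable formulas to instances with the second. Our reductions start from the gap form of H\aa stad's theorem~\cite{Ha}, as derandomized by Zuckerman~\cite{Zu}.

\begin{theorem}[H\aa stad, Zuckerman]\label{thm.HZ}
Fix an integer $t\ge3$. For graphs with $k$ nodes and independence number $\alpha$, it is NP-hard to distinguish $\alpha^t\ge k^{t-1}$ from $\alpha^t\le k$.
\end{theorem}

We may assume that $k$ exceeds any given constant, since small instances can be solved directly. We may also assume that no node is isolated: apply the theorem with $2t$ and add a node adjacent to all others.

\section{Facets and flags}\label{sec.flags}

The facet rule~\cite[Theorem 4.1]{PW} bounds the facial distance from below. Theorem~\ref{thm.flag} is a counterpart that bounds it from above. Like the face-nesting argument in~\cite{DMPW}, its proof moves through nested faces and keeps the better of two options at each step.

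\begin{theorem}\label{thm.flag}
Let $F_0\subset F_1\subset\dots\subset F_d=\cC$ be faces with $\dim(F_j)=j$, where $d\ge1$. Put $h_j:=\max_{\xx\in F_j}\dist(\xx,\aff(F_{j-1}))$. Then
\[
\frac1{\Phi(\cC)}\ge\frac12\left\|\left(\frac1{h_1},\dots,\frac1{h_d}\right)\right\|.
\]
\end{theorem}
\begin{proof}
We construct shallow functions $\ell_j$ on $F_j$, starting from $\ell_0=0$. Extend $\ell_{j-1}$ to $\aff(F_j)$ without changing its gradient. Let $\nu$ be the affine function that equals the distance to $\aff(F_{j-1})$ on $F_j$. Let $s$ be the least real number such that $\ell_{j-1}+s\nu\ge0$ on $F_j$. This function vanishes at some vertex $\vv\in F_j\setminus F_{j-1}$.

For $s'\in\{s,s+1/h_j\}$, the function $\ell_{j-1}+s'\nu$ is nonnegative on $F_j$, agrees with $\ell_{j-1}$ on $F_{j-1}$, and is at most $1$ at $\vv$. A face of $F_j$ containing all vertices of value at most $1$ therefore contains $F_{j-1}$ and $\vv$, and so equals $F_j$. Thus both functions are shallow. Let $\ell_j$ be one with $|s'|\ge1/(2h_j)$. Since $\nabla\nu$ is a unit vector orthogonal to $\nabla\ell_{j-1}$,
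\[
\|\nabla\ell_j\|^2\ge\|\nabla\ell_{j-1}\|^2+\frac1{4h_j^2}.
\]
Now apply Lemma~\ref{lem.tools}(b) to $\ell_d$.
\end{proof}

The next proposition collects the estimates that we need, of which only (c) is new. The lower bounds come from the argument of~\cite[Theorem 4.1]{PW}, applied to at most $d$ facets; see also~\cite[Section 4.2]{WPP}. The inequality $\Phi\le\delta$ appears in~\cite{RS,PW}.

\begin{proposition}\label{prop.bounds}
Let $\cC\subseteq\R^n$ be a polytope of dimension $d\ge1$.
\begin{itemize}
\item[(a)] $\delta(\cC)/d\le\Phi(\cC)\le\delta(\cC)$.
\item[(b)] If $\cC$ is simplex-like, then $1/\sqrt d\le\Phi(\cC)\le\sqrt{2n/d}$.
\item[(c)] If $\cC$ is simplex-like and totally unimodular, then $\Phi(\cC)\le\sqrt{11n}/d$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) For each facet, take the distance to its affine hull and scale it so that its least positive value at a vertex is $1$. These functions are shallow, and their largest gradient norm is $1/\delta(\cC)$. A proper face is an intersection of at most $d$ facets, and the sum of the corresponding functions isolates it. Both bounds now follow from Lemma~\ref{lem.tools}.

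(b) A proper face is cut out by at most $d$ equations $x_i=0$, and the sum of these coordinates isolates it. The upper bound follows from~\eqref{eq.DMPW} and $\diam(\cC)\le\sqrt n$.

(c) Take any faces $F_j$ as in Theorem~\ref{thm.flag}, with $F_0=\{\vv_0\}$. For each $j\in[d]$ there is an index $i_j$ such that $F_{j-1}=\{\xx\in F_j\mid x_{i_j}=0\}$. All vertices in $F_j\setminus F_{j-1}$ have $x_{i_j}=1$, so they are all at distance $h_j$ from $\aff(F_{j-1})$. Choose one of them, $\vv_j$, and let $M$ be the $n\times d$ matrix with columns $\vv_j-\vv_0$. Its rows $i_1,\dots,i_d$ form a triangular matrix with unit diagonal.

The columns of $M$ are a basis of $\lin(\cC)$. This space is the kernel of the totally unimodular matrix obtained from $A$ by appending a unit row for each coordinate that vanishes on $\cC$. Hence $M=BR$ with $B$ totally unimodular and $R$ square. Every $d\times d$ minor of $M$ is therefore $0$ or $\pm\det R$, and the triangular minor shows that $|\det R|=1$. By the Cauchy-Binet formula,
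\[
\prod_{j=1}^dh_j^2=\det(M\transp M)\le\binom nd\le\left(\frac{\mathrm en}d\right)^d.
\]
The arithmetic-geometric mean inequality gives $\sum_jh_j^{-2}\ge d^2/(\mathrm en)$. Since $4\mathrm e<11$, the claim follows from Theorem~\ref{thm.flag}.
\end{proof}

\begin{corollary}\label{cor.algorithm}
Part (a) of Theorem~\ref{thm.main} holds.
\end{corollary}
\begin{proof}
For the three classes, output respectively $\delta(\cC)/d$, $1/\sqrt d$, and the larger of the two. In the last case the factor $\rho$ satisfies $\rho\le d$ and $\rho^2\le11n/d$, so $\rho^3\le11n$. These outputs are computable in polynomial time. In particular, for a simplex-like polytope $1/\delta(\cC)$ is the largest value of $\|\nabla x_i\|$ over the coordinates $x_i$ that define facets.
\end{proof}

\section{Totally unimodular polytopes}\label{sec.TU}

When $d$ is of order $n^{1/3}$, Proposition~\ref{prop.bounds} confines $\Phi(\cC)$ to the range from about $n^{-1/6}$ to about $n^{1/6}$. The two ends of this range are hard to tell apart.

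\begin{theorem}\label{thm.TU}
Fix $\epsilon\in(0,1/6)$. For totally unimodular simplex-like polytopes $\cC\subseteq\R^n$ given by $(A,\bb)$, it is NP-hard to distinguish $\Phi(\cC)\le n^{-1/6+\epsilon}$ from $\Phi(\cC)\ge n^{1/6-\epsilon}$.
\end{theorem}

The proof encodes a power of a graph in an order polytope~\cite{St}. The use of graph powers, here and in Section~\ref{sec.simplexlike}, is a classical device~\cite{GJ}.

Let $G$ be a graph on $[k]$ with independence number $\alpha$ and no isolated nodes. Let $t\ge3$ and $m:=k^t$. We use a variable $z$, variables $p_w,q_w$ for $w\in[k]^t$, and variables $\hat p_{li},\hat q_{li}$ for $l\in[t]$ and $i\in[k]$. The {\em heavy} inequalities are
\[
0\le q_w,\qquad q_w\le\hat q_{lw_l},\qquad\hat p_{lw_l}\le p_w,\qquad p_w\le z,
\]
for all $w$ and $l$. The {\em light} inequalities are
\[
q_w\le p_w,\qquad\hat q_{li}\le\hat p_{lj},\qquad z\le1,
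\]
for all $w$, all $l$, and all ordered pairs $(i,j)$ of adjacent nodes. There are $(2t+2)m$ heavy inequalities and at most $m+tk^2+1\le(t+2)m$ light ones.

Since $G$ has no isolated nodes, the system confines every variable to $[0,1]$. Each row of its matrix has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. The matrix is therefore totally unimodular. In particular, all variables and all slacks are $0$ or $1$ at the vertices.

Let $\cC\subseteq\R^n$ be the set of slack vectors of feasible points, where each light slack is listed once and each heavy slack is listed $m^2$ times. The slack map is injective, and repeating rows preserves total unimodularity. Thus $\cC$ is a totally unimodular simplex-like polytope, and $m^3\le n\le(3t+4)m^3$. We regard the variables as affine functions on $\cC$.

\begin{lemma}\label{lem.TU}
This polytope satisfies
\[
\frac{\sqrt m}{25\,tk^2\alpha^t}\le\Phi(\cC)\le\frac{\sqrt{(t+2)m}}{\alpha^t}.
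\]
\end{lemma}
\begin{proof}
We begin with the upper bound. Given an independent set $S$, put $z=0.9$ and
\[
(q_w,p_w)=\begin{cases}(0.5,0.5)&\text{if }w\in S^t,\\(0.1,0.8)&\text{otherwise,}\end{cases}
\qquad
(\hat q_{li},\hat p_{li})=\begin{cases}(0.6,0.4)&\text{if }i\in S,\\(0.3,0.7)&\text{otherwise.}\end{cases}
\]
This point is feasible, and its zero slacks are exactly the $p_w-q_w$ with $w\in S^t$. Taking $S=\emptyset$ shows that the system is strictly feasible, so every change of the variables yields a vector in $\lin(\cC)$.

Now take $|S|=\alpha$. Raising a single $p_w$ with $w\in S^t$ to $0.6$ keeps the point feasible. By Lemma~\ref{lem.shallow}, the function $\ell=\sum_{w\in S^t}(p_w-q_w)$ is shallow. Let $\uu\in\lin(\cC)$ be the change in the slacks when $z$, all $p_w$, and all $\hat p_{li}$ increase by $1$. Its heavy entries are $0$ and its light entries are $\pm1$. Hence $\|\uu\|^2\le(t+2)m$, while $\ip{\nabla\ell}\uu=\alpha^t$. Lemma~\ref{lem.tools}(b) gives the upper bound.

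For the lower bound we first estimate the gradients of the slacks. A heavy slack is the average of its $m^2$ copies. Its gradient therefore has norm at most $1/m$, and the gradient of any sum of distinct heavy slacks has norm at most $\sqrt{(2t+2)/m}$. The identity
\[
z=\frac1m\sum_w\bigl(q_w+(p_w-q_w)+(z-p_w)\bigr)
\]
gives $\|\nabla z\|\le\sqrt{3/m}$. Each light slack equals either $1-z$, or $z$ minus at most four heavy slacks. Its gradient thus has norm at most $\sqrt{3/m}+4/m\le6/\sqrt m$.

Let $F$ be a proper face, and put
\[
W:=\{w\mid p_w=q_w\text{ on }F\},\qquad W_l:=\{w_l\mid w\in W\}.
\]
The nodes of $W_l$ with no neighbor in $W_l$ form an independent set $S_l$. For each $l\in[t]$ and $i\in W_l$, choose a {\em representative} $w\in W$ with $w_l=i$. Let $W'$ consist of the representatives and the elements of $W\cap(S_1\times\dots\times S_t)$. Then $|W'|\le tk+\alpha^t$. Let $\ell$ be the sum of the distinct slacks that vanish on $F$, omitting $p_w-q_w$ for $w\in W\setminus W'$.

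We claim that $\ell$ isolates $F$. It takes nonnegative integer values at the vertices, so it suffices to show that the omitted slacks vanish at each $\xx\in\cC$ with $\ell(\xx)=0$. Let $w\in W\setminus W'$. There are $l\in[t]$ and $w'\in W$ such that $i:=w_l$ is adjacent to $j:=w'_l$. For every $v\in W$ with $v_l=i$, on $F$ we have
\[
q_v\le\hat q_{li}\le\hat p_{lj}\le p_{w'}=q_{w'}\le\hat q_{lj}\le\hat p_{li}\le p_v=q_v.
\]
All of these inequalities are therefore tight on $F$, and their slacks are terms of $\ell$. Consequently $p_v-q_v=\hat p_{li}-\hat q_{li}$ at $\xx$. The left-hand side is zero when $v$ is the representative for $(l,i)$, so it is also zero when $v=w$. This proves the claim.

Finally, $\ell$ has at most $\alpha^t+tk+tk^2+1\le4tk^2\alpha^t$ light terms. Hence
\[
\|\nabla\ell\|\le\frac{\sqrt{2t+2}+24\,tk^2\alpha^t}{\sqrt m}\le\frac{25\,tk^2\alpha^t}{\sqrt m},
\]
and Lemma~\ref{lem.tools}(a) gives the lower bound.
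\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.TU}]
Fix $t$ with $(t/2-4)/(3t+1)\ge1/6-\epsilon$ and apply the construction to the graphs of Theorem~\ref{thm.HZ}. This takes polynomial time. For large $k$ we have $n\le k^{3t+1}$, and so $k^{t/2-4}\ge n^{1/6-\epsilon}$. By Lemma~\ref{lem.TU}, again for large $k$, we have $\Phi(\cC)\le k^{4-t/2}$ if $\alpha^t\ge k^{t-1}$, and $\Phi(\cC)\ge k^{t/2-4}$ if $\alpha^t\le k$.
\end{proof}

\section{Simplex-like polytopes}\label{sec.simplexlike}

Without total unimodularity the gap widens to $n^{1/2}$, and the hard instances can have very few vertices.

\begin{theorem}\label{thm.simplexlike}
Fix $\epsilon\in(0,1/4)$. For simplex-like polytopes $\cC\subseteq\R^n$ given by $(A,\bb)$ and the list of all vertices, it is NP-hard to distinguish
\[
\Phi(\cC)\le n^{-1/2+\epsilon}\quad\text{and}\quad\frac{\Phi(\cC)}{\diam(\cC)}\le n^{-1+\epsilon}
\]
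from
\[
\Phi(\cC)\ge n^{-\epsilon}\quad\text{and}\quad\frac{\Phi(\cC)}{\diam(\cC)}\ge n^{-1/2-\epsilon}.
\]
This holds even if $\cC$ has at most $9(d+1)$ vertices and $n\le d^{1+\epsilon}$, where $d=\dim(\cC)$.
\end{theorem}

The reduction passes through a problem on trees.

\begin{definition}[paired tree]
A {\em paired tree} is a rooted tree, with arcs directed away from the root, together with a family of disjoint pairs of arcs. We require that each node have at most two children and that no directed path contain both arcs of a pair. A subtree is {\em free} if it contains at most one arc of each pair. Its {\em leaves} are its nodes with no child in the subtree.
\end{definition}

\begin{proposition}\label{prop.tree}
From a paired tree with $N$ nodes and height $h$, one can construct in polynomial time a simplex-like polytope $\cC\subseteq\R^n$, the list of its vertices, and two distinct vertices $\vv,\vv'$, with the following properties.
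\begin{itemize}
\item[(a)] $\cC$ has at most $9N$ vertices, $\dim(\cC)\ge N-1$, and $n\le9N(h+9)$.
\item[(b)] If some free subtree containing the root has $\lambda\ge2$ leaves, then some shallow function $\ell$ satisfies $\ell(\vv)-\ell(\vv')=\lambda$.
\item[(c)] If every free subtree has at most $\beta$ nodes, then every proper face is isolated by a function $\ell$ with $\|\nabla\ell\|\le375\beta^2$ and $0\le\ell\le18\beta^2$ on $\cC$.
\end{itemize}
\end{proposition}
\begin{proof}
In Steps 1--3 we construct and study a polytope $\cP$ whose coordinates are the cycles of a digraph. In Step 4 we obtain $\cC$ by appending coordinates to $\cP$.

\medskip\noindent
{\em Step 1: the polytope $\cP$.} Add a new node $o$ to the tree. For each paired arc $(s,s')$, add two {\em bypass} arcs $(s,o)$ and $(o,s')$. For each tree node $s$, add parallel {\em plain} arcs $(o,s)$ and $(s,o)$ until exactly three non-bypass arcs enter $s$ and exactly three leave it. There is at least one plain arc in each direction, and we fix such arcs $s\ein=(o,s)$ and $s\eout=(s,o)$. Counting bypass arcs as well, there are at most three arcs in each direction between $o$ and $s$.

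Let $E$ be the set of all arcs and $E_0$ the set of non-bypass arcs. For a pair $\pi$, let $B_\pi$ be its four bypass arcs. Write $\yy(J):=\sum_{a\in J}y_a$ and define
\[
\cA:=\{\yy\in\R^E\mid\yy(E_0)=1,\ \yy(\pi)=\yy(B_\pi)\text{ for all pairs }\pi\},\qquad\cQ:=\cA\cap\R^E_+.
\]
The pair equations involve disjoint sets of variables. Hence the vertices of $\cQ$ are the unit vectors $\ee_a$ with $a\in E_0$ unpaired, and the vectors $\ee_a+\ee_b$ with $a\in\pi$ and $b\in B_\pi$. Since $|E_0|\le6N$ and fewer than $N$ arcs are paired, there are at most $9N$ of them.

Let $\Gamma$ be the set of simple directed cycles. Each consists of an arc leaving $o$, a directed tree path (possibly a single node), and an arc entering $o$. Thus $|\Gamma|\le9N(h+1)$. Define $Z:\R^E\to\R^\Gamma$ by $(Z\yy)_\gamma=\yy(\gamma)$, and put $\cP:=Z(\cQ)$.

We show that $\cP$ is simplex-like. A {\em tension} is a vector with entry $\theta_{s'}-\theta_s$ on each arc $(s,s')$, for some function $\theta$ on the nodes. Adding a tension to $\yy$ does not change $Z\yy$. It also preserves $\cA$, because $E_0$ has equal in-degree and out-degree at every node, and the two bypass arcs of a paired arc form a path with the same ends as that arc. If $\yy\in\cA$ and $Z\yy\ge\0$, then the arc lengths $\yy$ create no negative cycle. Subtracting the tension of the shortest-path distances from $o$ then makes $\yy$ nonnegative. Therefore
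\[
\cP=Z(\cA)\cap\R^\Gamma_+.
\]
Next, suppose that a cycle uses a bypass arc of $(s,s')\in\pi$. Its tree path then ends at $s$ or starts at $s'$. So this path does not contain $(s,s')$ but can be extended by it. By the definition of a paired tree, it contains neither arc of $\pi$. It follows that $Z$ maps the vertices of $\cQ$ to 0/1 vectors. These vectors are exactly the vertices of $\cP$.

The $N$ vertices $Z\ee_{s\eout}$ are linearly independent, as the coordinates of the cycles $\{s\ein,s\eout\}$ show. Hence $\dim(\cP)\ge N-1$. For the root $r$, put $\vv:=Z\ee_{r\ein}$ and $\vv':=Z\ee_{r\eout}$. These vertices differ on the cycle formed by $r\eout$ and an arc $(o,r)$ other than $r\ein$.

\medskip\noindent
{\em Step 2: a shallow function.} Take a free subtree as in (b). For each leaf $w$, let $\gamma_w$ consist of $r\ein$, the tree path from $r$ to $w$, and $w\eout$. Let $J$ be the union of these cycles. It contains no other cycle, no bypass arc, and no complete pair. So every arc outside $J$ is in the support of a vertex of $\cQ$ that vanishes on $J$. The image under $Z$ of the average of these vertices vanishes exactly at the coordinates $\gamma_w$. Moreover, $Z\ee_{w\eout}$ equals $1$ at $\gamma_w$ and $0$ at every other $\gamma_{w'}$. By Lemma~\ref{lem.shallow}, the function $\ell=\sum_wx_{\gamma_w}$ is shallow on $\cP$. We have $\ell(\vv)=\lambda$, and $\ell(\vv')=0$ because $r$ is not a leaf.

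\medskip\noindent
{\em Step 3: isolating functions.} Let $\beta$ be as in (c), and let $F$ be a proper face of $\cP$. Then $\tilde F:=\cQ\cap Z^{-1}(F)$ is a face of $\cQ$. Let $\bar\yy$ be a point in its relative interior and $J:=\{a\mid\bar y_a=0\}$. Thus $\tilde F=\{\yy\in\cQ\mid\yy(J)=0\}$.

Every arc $(s,s')\in J$ lies on a cycle contained in $J$. Otherwise, let $\theta$ be the indicator function of the nodes reachable from $s'$ along $J$. Its tension is nonnegative on $J$ and positive on $(s,s')$. Adding a small multiple of it to $\bar\yy$ gives a point of $\tilde F$ that does not vanish on $J$, a contradiction.

Let $J'$ be obtained from $J$ by deleting both arcs of every pair $\pi\subseteq J$. For such a pair, the equation $\yy(\pi)=\yy(B_\pi)$ gives $B_\pi\subseteq J'$. This has two consequences. First, a point of $\cQ$ vanishes on $J'$ if and only if it vanishes on $J$. Second, replacing deleted arcs by their bypass arcs turns each cycle in $J$ into a closed walk in $J'$, so every arc of $J'$ lies on a cycle in $J'$. The function
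\[
\ell(\xx):=\sum_{\gamma\in\Gamma,\ \gamma\subseteq J'}x_\gamma
\]
therefore has zero set $F$ in $\cP$. Its values at the vertices are nonnegative integers, so it isolates $F$.

The tree arcs in $J'$ form a spanning forest whose components are free subtrees. A cycle is determined by its first and last arcs. Hence each tree node lies on at most $(3\beta)^2$ cycles contained in $J'$. Since a vertex of $\cQ$ is supported on at most two arcs, $\ell\le18\beta^2$ on $\cP$.

Call a cycle {\em short} if it has at most one tree arc. If $\gamma$ is not short, insert the arcs $s\eout,s\ein$ at each inner node $s$ of its tree path. This cuts $\gamma$ into short cycles. The sum of their coordinates is $x_\gamma$ plus the coordinates of the inserted cycles $\{s\ein,s\eout\}$. So every $x_\gamma$ is a signed sum of coordinates of distinct short cycles that use only nodes of $\gamma$. Consequently
\begin{equation}\label{eq.short}
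\ell(\xx)=\sum_{\sigma\text{ short}}c_\sigma x_\sigma\quad\text{on }\cP,\qquad\text{with }|c_\sigma|\le9\beta^2.
\end{equation}

\medskip\noindent
{\em Step 4: appending coordinates.} There are at most $18N$ short cycles, and at most $36$ pass through a given tree node. Each vertex of $\cP$ thus has at most $72$ short coordinates equal to $1$. A short cycle has at most three arcs, and each arc is in the support of at most four vertices of $\cQ$. Each short coordinate thus equals $1$ at no more than $12$ vertices of $\cP$. By greedy coloring, we can split the short cycles into at most $12\cdot72=864$ classes so that no vertex of $\cP$ has two ones in the same class.

For each class $K$, take a Sylvester-Hadamard matrix of order $g$, where $|K|\le g<2|K|$. Let $H$ consist of $|K|$ of its columns, indexed by $K$, so that $H\transp H=gI$. Write $H=H^+-H^-$, where $H^\pm$ are 0/1 matrices, and append the $2g$ coordinates of $H^+\xx_K$ and $H^-\xx_K$. They are nonnegative on $\cP$ and take values $0$ or $1$ at its vertices.

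Doing this for all classes gives a simplex-like polytope $\cC$, affinely isomorphic to $\cP$, with at most $72N$ additional coordinates. We keep the names $\vv,\vv',\ell$ on $\cC$. Only the gradient bound in (c) remains to be proved. For each class,
\[
\ip{\cc_K}{\xx_K}=\ip{H\cc_K/g}{H^+\xx_K-H^-\xx_K},\qquad\|H\cc_K/g\|^2=\frac{\|\cc_K\|^2}g\le81\beta^4.
\]
Rewriting~\eqref{eq.short} in the appended coordinates therefore gives
\[
\|\nabla\ell\|^2\le864\cdot2\cdot81\beta^4\le(375\beta^2)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.gap}
Fix $t\ge3$. From a graph with $k$ nodes and independence number $\alpha$, where $k$ is sufficiently large, one can construct in polynomial time a simplex-like polytope $\cC\subseteq\R^n$ of dimension $d$, its list of at most $9(d+1)$ vertices, and a nonzero $\uu\in\cC-\cC$, such that $k^t\le d\le n\le k^{t+3}$ and the following hold.
\begin{itemize}
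\item[(a)] If $\alpha^t\ge k^{t-1}$, then some shallow function $\ell$ has $\ip{\nabla\ell}\uu\ge k^{t-1}$.
\item[(b)] If $\alpha^t\le k$, then every proper face is isolated by a function $\ell$ with $\|\nabla\ell\|+|\ip{\nabla\ell}\uu|\le k^7$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T_1$ consist of a directed path $s_1,\dots,s_k$ with root $s_1$ and, for each $i\in[k]$, a directed path of $k$ arcs starting at $s_i$, called {\em leg} $i$. For every edge $ij$ of the graph, pair the $j$-th arc of leg $i$ with the $i$-th arc of leg $j$. Obtain $T_l$ from $T_1$ by identifying the end of each leg with the root of a copy of $T_{l-1}$. Then $T_t$ is a paired tree with $k^{t+1}\le N\le4k^{t+1}$ nodes and height at most $2kt$. Apply Proposition~\ref{prop.tree} to $T_t$ and put $\uu:=\vv-\vv'$. The bounds on $d$, $n$, and the number of vertices follow from Proposition~\ref{prop.tree}(a).

Starting at the root and following, in each copy of $T_1$, only the legs of a maximum independent set gives a free subtree with $\alpha^t$ leaves. So (a) follows from Proposition~\ref{prop.tree}(b).

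Let $\beta_l$ be the largest number of nodes in a free subtree of $T_l$. If such a subtree meets two or more copies of $T_{l-1}$, then it contains the legs leading to all of those copies. These legs must correspond to an independent set. Hence $\beta_1\le2k^2$ and $\beta_l\le2k^2+\alpha\beta_{l-1}$, which gives $\beta_t\le2tk^2\alpha^t$. If $\alpha^t\le k$, then $(375+18)\beta_t^2\le k^7$ for large $k$. So (b) follows from Proposition~\ref{prop.tree}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.simplexlike}]
Fix $t\ge7/\epsilon$ and apply Lemma~\ref{lem.gap} to the graphs of Theorem~\ref{thm.HZ}. Then $k^7\le d^\epsilon\le n^\epsilon$ and $n\le k^3d\le d^{1+\epsilon}$. If $\alpha^t\ge k^{t-1}$, then Lemma~\ref{lem.tools}(b) gives
\[
\Phi(\cC)\le\frac{\|\uu\|}{k^{t-1}}\le\frac{k^4}n\diam(\cC)\le n^{-1+\epsilon}\diam(\cC).
\]
If $\alpha^t\le k$, then Lemma~\ref{lem.tools}(a) gives $\Phi(\cC)\ge k^{-7}\ge n^{-\epsilon}$. The other two inequalities follow from $\diam(\cC)\le\sqrt n$.
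\end{proof}

\section{Linear transformations}\label{sec.linear}

Compressing the polytopes of Lemma~\ref{lem.gap} in the direction $\uu$ widens the gap to nearly the dimension.

\begin{theorem}\label{thm.general}
Fix $\epsilon\in(0,1)$. Given a number $\phi_0>0$ and all vertices and facets of a $d$-dimensional polytope $\cD$, it is NP-hard to distinguish $\Phi(\cD)\le\phi_0$ from $\Phi(\cD)\ge d^{1-\epsilon}\phi_0$. This holds even if $\cD$ has at most $9(d+1)$ vertices and at most $d^{1+\epsilon}$ facets.
\end{theorem}
\begin{proof}
Fix $t\ge11/\epsilon$ and apply Lemma~\ref{lem.gap} to the graphs of Theorem~\ref{thm.HZ}. Let $M$ be the rational symmetric matrix that maps $\uu$ to $\uu/n$ and fixes every vector orthogonal to $\uu$. Put $\cD:=M(\cC)$ and $\tau:=\|\uu\|/n\le1$. The vertices of $\cD$ and its at most $n\le d^{1+\epsilon}$ facets can be listed in polynomial time.

An affine function $\ell$ on $\cC$ corresponds to the function $\ell\circ M^{-1}$ on $\cD$. Since $\uu\in\lin(\cC)$, the gradient of the latter is $M^{-1}\nabla\ell$. Splitting it into components parallel and orthogonal to $\uu$ gives
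\[
\frac{|\ip{\nabla\ell}\uu|}\tau\le\|M^{-1}\nabla\ell\|\le\frac{\|\nabla\ell\|+|\ip{\nabla\ell}\uu|}\tau.
\]
By Lemmas~\ref{lem.tools} and~\ref{lem.gap}, we have $\Phi(\cD)\le\phi_0:=\tau/k^{t-1}$ if $\alpha^t\ge k^{t-1}$, and $\Phi(\cD)\ge\tau/k^7=k^{t-8}\phi_0$ if $\alpha^t\le k$. Finally, $k^{t-8}\ge d/k^{11}\ge d^{1-\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Part (a) is Corollary~\ref{cor.algorithm}. For (b) and (c), let $\rho$ be the hard factor of the class in question. Apply Theorem~\ref{thm.general}, \ref{thm.simplexlike}, or~\ref{thm.TU} with a small rational parameter below $\epsilon/2$. We obtain a polynomial-time map from formulas to pairs $(\cC,\phi_0)$ such that $\Phi(\cC)\le\phi_0$ for satisfiable formulas and $\Phi(\cC)>\rho\phi_0$ for unsatisfiable ones.

An approximation within the factor $\rho$ exceeds $\phi_0$ exactly when the formula is unsatisfiable. This proves (b). A certificate of a lower bound greater than $\phi_0$ is a certificate of unsatisfiability. A system as in (c) would supply one for every unsatisfiable formula, and so would give $\mathrm{NP}=\mathrm{coNP}$.
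\end{proof}

\section{Examples}\label{sec.examples}

The hard instances of Section~\ref{sec.TU} have dimension much smaller than $n$. When $d$ is proportional to $n$, Proposition~\ref{prop.bounds}(c) shows that the bound $\Phi(\cC)\ge1/\sqrt n$ is tight up to a constant for every totally unimodular simplex-like polytope.

\begin{example}[perfect matchings]
Let $\cC\subseteq\R^n$ be the perfect matching polytope of a connected $r$-regular bipartite graph with $n$ edges, where $r\ge3$. Its dimension is $n-2n/r+1\ge n/3$. Hence
\[
\frac1{\sqrt n}\le\Phi(\cC)\le\frac{10}{\sqrt n}.
\]
Complete bipartite graphs give the Birkhoff polytopes, for which the exact value is $1/\sqrt{\lfloor n/4\rfloor}$ in this notation~\cite[Proposition 3.1]{DMPW}.
\end{example}

\begin{example}[unit flows]
Let $\cC\subseteq\R^n$ be the polytope of unit flows in an acyclic network with $N$ nodes and $n\ge2N$ arcs, in which every node lies on a path from the source to the sink. Its dimension is $n-N+1\ge n/2$. Hence $1/\sqrt n\le\Phi(\cC)\le7/\sqrt n$.
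\end{example}

\begin{example}[simplex with Hadamard coordinates]
Let $H=H^+-H^-$ be a Hadamard matrix of order $g\ge2$, and let $\cC\subseteq\R^{3g}$ be the image of the standard simplex under $\xx\mapsto(\xx,H^+\xx,H^-\xx)$. This polytope is simplex-like and has dimension $g-1$. The map multiplies distances in the simplex by $\sqrt{1+g/2}$, and the simplex has facial distance $2/\sqrt g$~\cite{LJ,PR}. Thus $\Phi(\cC)>\sqrt2$. For large $g$ this shows that Proposition~\ref{prop.bounds}(c) fails without total unimodularity.
\end{example}

\section{Open questions}\label{sec.open}

The reductions in Sections~\ref{sec.TU} and~\ref{sec.simplexlike} use redundant coordinates, which the definition of a simplex-like polytope permits and the bound~\eqref{eq.PW} counts. We do not know the best exponents when each coordinate is required to define a different facet. Theorem~\ref{thm.general} is not affected by this issue, since it is stated in terms of the dimension.

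We also do not know whether the facial distance of the perfect matching polytope of an arbitrary bipartite graph can be approximated within a constant factor in polynomial time.

\end{document}
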